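\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\avg}{\operatorname{avg}_k}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Primal-Dual Natural Actor-Critic\\ for Constrained Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained multi-task reinforcement learning seeks the policy with the best mean return among those whose return in each task lies in a given interval. Zeng, Doan and Romberg state a $\widetilde{\Ocal}(K^{-1/6})$ rate for a decentralized, single-trajectory actor-critic method for this problem. We give a short, self-contained proof of this rate, without the logarithm. The critic error telescopes along the sampled trajectory, so there is no Markovian bias to estimate.

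The original statement needs a correction. It takes the positive part of the constraint violation before averaging over iterations, and we show that this bound is false for the stated step sizes. We prove both natural repairs: the original step sizes control the violation of the averaged values, and a larger dual step size gives the original inequality. The exact-gradient and linear function approximation settings are also covered.
\end{abstract}

\section{Introduction}

In multi-task reinforcement learning (RL), one policy has to serve $N$ tasks. \citet{ZDR}, henceforth ZDR, maximize the mean return subject to two-sided bounds on each task's return. They assign each task to one agent of a network with weight matrix $W$. In every iteration of their actor-critic method, an agent draws one sample, makes one temporal-difference (TD) update, adjusts its policy and multipliers, and averages its policy parameter with its neighbors. Their main result (Theorem~2) bounds the optimality gap and the constraint violation after $K$ iterations by
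\begin{equation}\label{eq:target}
\Ocal\Big(\frac{N^{5/4}\log K}{\sqrt{1-\sigma_2(W)}\,K^{1/6}}\Big).
\end{equation}
The hard part is the critic, whose samples come from a policy that changes at every step. ZDR import this part from \citet{ZDR22}. We prove it directly, together with the rest of the theorem, citing only two textbook facts about Markov decision processes (MDPs).

One feature of the printed theorem cannot be kept. It measures violation by the average of positive parts, and with the printed step sizes this quantity need not tend to zero (Theorem~\ref{thm:false}). In the proof of ZDR's Proposition~1, a comparison multiplier is held fixed in a telescoping sum and later chosen to depend on the iteration. The last display of that proof concerns the positive part of the average instead. We treat both measures.

\subsection{Main Contribution}

The main simplification is a two-step analysis of the critic (Proposition~\ref{prop:critic}). We first bound the error only at the state-action pair being visited. A TD update involves the errors $y_k,y_{k+1}$ at two consecutive pairs, and the inequality $2y_ky_{k+1}\le y_k^2+y_{k+1}^2$ makes their interaction telescope. This step uses no ergodicity. To pass to all pairs, we need only a lower bound on the probability of visiting a pair a constant number of steps later. The mean TD matrix, its negative definiteness, the sensitivity of the stationary distribution to the policy, and the decomposition of the Markovian bias all disappear.

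For the actor we use the known reduction to regret (Proposition~\ref{prop:actor}). Since policies move slowly, both the primal and the dual inequality can be evaluated one step ahead, where neither has a second-order term. No policy improvement lemma or strong duality is needed. The dual step size may also be arbitrarily large, which lets one argument handle both measures of violation.

These two propositions and a consensus estimate (Lemma~\ref{lem:slow}) make up the proof of the main result, Theorem~\ref{thm:ac}. Our Theorems~\ref{thm:pg}--\ref{thm:lfa} are numbered as in ZDR.

\subsection{Related Work}

\noindent\textbf{Actor-Critic Algorithms.}
The closest critic bounds are those of \citet{KDRM} and \citet{ZDR22}. Following \citet{Zou} and \citet{Wu}, they compare each TD update with its mean under the current stationary distribution and control the difference over a window of length $\Theta(\log K)$. We keep one ingredient of this approach, the comparison with a frozen policy, and use it only for a visiting probability. Analyzing TD along the observed sequence with a squared-distance potential goes back to the worst-case bounds of \citet{SW}; see also \citet{SB}. Our step is to use this viewpoint to track the Q function of a moving policy. \citet{HC} obtain a faster rate for a different, unconstrained method that samples from a fixed behavior policy.

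\smallskip
\noindent\textbf{Constrained Markov Decision Process.}
ZDR's actor analysis builds on \citet{Ding}. The shorter route through statewise regret originates with \citet{EKM} and is developed for constrained problems by \citet{EMP} and \citet{Jain}. Proposition~\ref{prop:actor} is a variant of the latter's reduction, and looking one step ahead is the ``be the leader'' device \citep{KV}. The shortest earlier route to Theorem~\ref{thm:ac} that we know would combine \citet{Jain} with the critic bound of \citet{ZDR22}, and so would retain all of the bias analysis. Cancellation between iterations is a recognized weakness of primal-dual methods \citep{EMP,Muller}. \citet{Stradi} avoid it by setting each multiplier to an extreme value, and our large dual step imitates this rule.

\smallskip
\noindent\textbf{Decentralized Optimization.}
The actor update is a form of distributed dual averaging, and Lemma~\ref{lem:slow} is the consensus argument of \citet{DAW}.

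\section{Constrained Multi-Task Formulation}

The tasks share finite state and action spaces $\Scal,\Acal$, a transition kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Task $i$ has reward $r_i:\Scal\times\Acal\to[0,1]$. Put $H=1/(1-\gamma)$. For a stationary policy $\pi$, let
\[
Q_i^\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad
V_i^\pi=\sum_{s,a}\rho(s)\pi(a\mid s)Q_i^\pi(s,a),
\]
and $V_0^\pi=\frac1N\sum_{i=1}^NV_i^\pi$. The policy $\pi^\star$ maximizes $V_0^\pi$ subject to $\ell_i\le V_i^\pi\le u_i$ for $i=1,\dots,N$. As in ZDR's proof, we take $\ell_i,u_i\in[0,H]$. Remark~\ref{rem:thresholds} covers other thresholds.

\begin{assump}[Slater's Condition]\label{as:slater}
Some policy $\pi^\dagger$ and some $\xi\in(0,1]$ satisfy $\ell_i+\xi\le V_i^{\pi^\dagger}\le u_i-\xi$ for every $i$.
\end{assump}

The multipliers are capped at ZDR's value $B=H/\xi$. Since $V_0^{\pi^\star}\le H$ and $V_0^{\pi^\dagger}\ge\xi$,
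\begin{equation}\label{eq:cap}
0\le V_0^{\pi^\star}-V_0^{\pi^\dagger}\le\xi(B-1).
\end{equation}

Write $\avg$ for $\frac1K\sum_{k=0}^{K-1}$. The iterates $\pi_j^k$ of agent $j$ are judged by $\Gap_j=V_0^{\pi^\star}-\avg V_0^{\pi_j^k}$ and by one of
\begin{align*}
\Vio_j&=\sum_{i=1}^N\Big(\big[\ell_i-\avg V_i^{\pi_j^k}\big]_++\big[\avg V_i^{\pi_j^k}-u_i\big]_+\Big),\\
\Vio_j^+&=\avg\sum_{i=1}^N\Big(\big[\ell_i-V_i^{\pi_j^k}\big]_++\big[V_i^{\pi_j^k}-u_i\big]_+\Big)\ \ge\ \Vio_j.
\end{align*}
The first is the violation of the uniform mixture of the iterates. The second is the one printed in ZDR's theorems.

Norms are Euclidean, and $x\lesssim y$ means that $x$ is at most a constant times $y$. Constants in $\lesssim$ and $\Ocal$ may depend on $|\Scal|,|\Acal|,\gamma,\xi$ and on the quantities $C_0,q,\underline\mu,\beta_0,\eta_0,\epsilon_0,\Phi,B_\omega$ introduced below. They never depend on $N,W,K,\alpha_0$ or $\delta$.

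\section{Algorithms Under Decentralized Computation}

ZDR's three decentralized algorithms differ only in how agent $i$ forms an estimate $\widehat Q_i^k$ of $Q_i^{\pi_i^k}$. The agent holds $\theta_i^k\in\mathbb{R}^{|\Scal||\Acal|}$ and $\lambda_i^k,\nu_i^k\in[0,B]$, all initially zero. Its policy is $\pi_i^k=\pi_{\theta_i^k}$, where $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. With $\widehat V_i^k=\sum_{s,a}\rho(s)\pi_i^k(a\mid s)\widehat Q_i^k(s,a)$ and $\Pi$ denoting projection, the updates are\footnote{The $\nu$ update is that of ZDR's Algorithms~4 and~5. Their Algorithm~3 misprints $\nu_i^k$ as $\lambda_i^k$.}
\begin{gather}
\theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\alpha c_i^k\widehat Q_i^k,\qquad c_i^k=\tfrac1N+\lambda_i^k-\nu_i^k,\label{eq:actor}\\
\lambda_i^{k+1}=\Pi_{[0,B]}\big(\lambda_i^k+\eta(\ell_i-\widehat V_i^k)\big),\qquad
\nu_i^{k+1}=\Pi_{[0,B]}\big(\nu_i^k+\eta(\widehat V_i^k-u_i)\big).\label{eq:dual}
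\end{gather}

\begin{assump}\label{as:W}
$W$ is doubly stochastic, and its second singular value $\sigma=\sigma_2(W)$ is less than $1$. For $N=1$ we set $\sigma=0$.
\end{assump}

The actor step size will be proportional to a number $\alpha_0>0$, which enters our bounds through
\[
\kappa=\frac1{\alpha_0}+\frac{\alpha_0\log(2N)}{1-\sigma}\ \ge\ 1.
\]
ZDR take $\alpha_0$ of order $N^{-1/4}\sqrt{1-\sigma}$, or $\sqrt{1-\sigma}$ in the statement of their Theorem~1. Either choice gives
\begin{equation}\label{eq:kappa}
N\kappa\lesssim N^{5/4}/\sqrt{1-\sigma}.
\end{equation}

\subsection{Deterministic Gradient Setting}

\begin{thm}\label{thm:pg}
Let Assumptions~\ref{as:slater} and~\ref{as:W} hold, and run Eqs.~\eqref{eq:actor}--\eqref{eq:dual} with $\widehat Q_i^k=Q_i^{\pi_i^k}$, $\alpha=\alpha_0K^{-1/2}$ and $\eta\ge\eta_0K^{-1/2}$. Then $\max\{\Gap_j,\Vio_j\}\lesssim N\kappa K^{-1/2}$ for every $j$. If $\eta\ge\eta_0K^{1/2}$, the same bound holds for $\Vio_j^+$.
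\end{thm}

\subsection{Sample-Based Setting}

Now agent $i$ follows a single trajectory $x_i^k=(s_i^k,a_i^k)$ under the behavior policy $\widehat\pi_i^k=(1-\epsilon)\pi_i^k+\epsilon/|\Acal|$, where $\epsilon\in(0,1]$. It draws $s_i^{k+1}\sim P(\cdot\mid x_i^k)$ and $a_i^{k+1}\sim\widehat\pi_i^k(\cdot\mid s_i^{k+1})$. Starting from $\widehat Q_i^0=0$, it changes one entry of the critic per iteration:
\begin{equation}\label{eq:critic}
\widehat Q_i^{k+1}(x_i^k)=(1-\beta)\widehat Q_i^k(x_i^k)+\beta\big(r_i(x_i^k)+\gamma\widehat Q_i^k(x_i^{k+1})\big).
\end{equation}
Eqs.~\eqref{eq:actor}, \eqref{eq:dual} and \eqref{eq:critic} are ZDR's Algorithm~4. We use their ergodicity condition, including the positivity of $\underline\mu$.

\begin{assump}[Uniform Ergodicity]\label{as:erg}
There are $C_0\ge1$, $q\in(0,1)$ and $\underline\mu>0$ with the following property. Under every policy $\pi$ and from every initial state, the law of the state after $t$ steps is within total variation distance $C_0q^t$ of a stationary distribution $\mu_\pi$, and $\min_s\mu_\pi(s)\ge\underline\mu$.
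\end{assump}

\begin{thm}[Main theorem]\label{thm:ac}
Let Assumptions~\ref{as:slater}--\ref{as:erg} hold, and run Eqs.~\eqref{eq:actor}, \eqref{eq:dual} and \eqref{eq:critic} with
\[
\alpha=\alpha_0K^{-5/6},\qquad\beta=\beta_0K^{-1/2},\qquad\epsilon=\epsilon_0K^{-1/6}.
\]
Then, for every agent $j$,
\begin{align*}
\text{(a)}\quad&\E\max\{\Gap_j,\Vio_j\}\lesssim N\kappa K^{-1/6}&&\text{if }\eta\ge\eta_0K^{-5/6},\\
\text{(b)}\quad&\E\max\{\Gap_j,\Vio_j^+\}\lesssim N\kappa K^{-1/6}&&\text{if }\eta\ge\eta_0K^{1/6}.
\end{align*}
\end{thm}

By Eq.~\eqref{eq:kappa}, both parts give the rate \eqref{eq:target} without the factor $\log K$. Part (a) includes ZDR's step sizes, and part (b) is their inequality. ZDR's display omits the expectation, but their introduction specifies convergence in expectation. Their upper bound on $\epsilon_0\beta_0$ is not needed.

\section{Sample-Based Algorithm Under Linear Function Approximation}

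Let $\Phi$ have full column rank and rows $\phi(x)^\top$, $x\in\Scal\times\Acal$, of norm at most $1$. The TD direction is
\[
g_i(\omega,x,x')=\phi(x)\big(r_i(x)+\gamma\phi(x')^\top\omega-\phi(x)^\top\omega\big).
\]
For a policy $\pi$ with positive entries, let $\omega_i^\star(\pi)$ be the zero of the mean of $g_i$ over a stationary transition $(x,x')$ of $\pi$. It exists and is unique because the linear part of this mean is negative definite; see Eq.~\eqref{eq:negdef}.

\begin{assump}\label{as:approx}
$\|\Phi\omega_i^\star(\pi)-Q_i^\pi\|\le\varepsilon_{\max}$ for all such $\pi$ and all $i$.
\end{assump}

Hence $\|\omega_i^\star(\pi)\|\le B_\omega:=(H\sqrt{|\Scal||\Acal|}+\varepsilon_{\max})/\sigma_{\min}(\Phi)$.\footnote{ZDR's radius has $\sqrt H$ in place of $H$, but the entrywise bound $Q_i^\pi\le H$ gives the value used here.} In iteration $k$ of ZDR's Algorithm~5, agent $i$ extends its trajectory by $T$ steps under $\widehat\pi_i^k$, performs
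\begin{equation}\label{eq:inner}
\omega_{t+1}=\Pi_{\{\|\omega\|\le B_\omega\}}\big(\omega_t+\beta g_i(\omega_t,x_t,x_{t+1})\big)
\end{equation}
from any starting point in the ball, and sets $\widehat Q_i^k=\Phi\omega_T$. Its policy is log-linear in the features, and the logits obey Eq.~\eqref{eq:actor}. Put $\zeta=(1-\gamma)\underline\mu\,\sigma_{\min}(\Phi)^2/|\Acal|$, which is at most $1$.

\begin{thm}\label{thm:lfa}
Let Assumptions~\ref{as:slater}--\ref{as:approx} hold and $\delta\in(0,\frac12]$. Take $\alpha=\alpha_0\delta$, $\beta=\delta^3$, $\epsilon=\delta$, $\eta=1/\delta$, $K=\lceil\delta^{-2}\rceil$ and $T=\lceil2\zeta^{-1}\delta^{-4}\log(1/\delta)\rceil$. Then each agent $j$ uses $\Ocal(\delta^{-6}\log(1/\delta))$ samples, and
\[
\E\max\{\Gap_j,\Vio_j^+\}\lesssim N\kappa\delta+N\varepsilon_{\max}.
\]
\end{thm}

ZDR's Theorem~3 leaves the step sizes free. It therefore follows in expectation, with its own measure of violation, from Eq.~\eqref{eq:kappa} after rescaling $\delta$ by a constant.

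\section{Necessity of the Correction}

Consider one task and one state, with $\Acal=\{0,1\}$, $r_1(a)=a$, $\gamma=\frac12$, $\ell_1=0$ and $u_1=1$. Here $V_1^\pi=2\pi(1)$. Assumptions~\ref{as:slater}--\ref{as:erg} hold with $\xi=\frac12$ and $\underline\mu=1$, so $B=4$.

\begin{thm}\label{thm:false}
In this example, take $\beta_0=\epsilon_0=1$ and $\alpha_0=2\eta_0$, where $\eta_0>0$ is a sufficiently small constant. The algorithm of Theorem~\ref{thm:ac} with $\eta=\eta_0K^{-5/6}$ satisfies $\liminf_{K\to\infty}\E\,\Vio_1^+>0$. So does the algorithm of Theorem~\ref{thm:pg} with $\eta=\eta_0K^{-1/2}$.
\end{thm}

These parameters meet the hypotheses of ZDR's Theorems~1 and~2. Their measure of violation and their dual step size thus cannot both be retained. The iterates circle the saddle point, as is familiar from zero-sum games \citep{MPP,BP}, and our proof borrows the energy function used there.

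\section{Conclusion}

The $K^{-1/6}$ rate rests on three telescoping sums, one each for the policy, the multipliers and the critic. In the tabular case, ergodicity serves only to ensure that every state-action pair is visited. The size of the dual step determines whether the guarantee allows violations in different iterations to cancel.

\appendix

\section{Additional Notations and Standard Facts}

We write $\langle p,Q\rangle_s=\sum_ap(a\mid s)Q(s,a)$ and
\[
\bar\theta^k=\frac1N\sum_i\theta_i^k,\qquad\bar\pi^k=\pi_{\bar\theta^k},\qquad
e_i^k=\|\widehat Q_i^k-Q_i^{\pi_i^k}\|,\qquad\Delta=\frac{\alpha\log(2N)}{1-\sigma}.
\]
We cite two facts. The first is the performance difference identity \citep[Lemma~6.1]{KL}: if $d^\star$ is the normalized discounted state distribution of $\pi^\star$ started from $\rho$, then for every $\pi$
\begin{equation}\label{eq:pd}
V_i^{\pi^\star}-V_i^\pi=H\,\E_{s\sim d^\star}\langle\pi^\star-\pi,Q_i^\pi\rangle_s.
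\end{equation}
The second is that the discounted state-action occupancy measures of stationary policies form a convex set \citep[Chapter~3]{Altman}. Its linear image, the set of value vectors $(V_1^\pi,\dots,V_N^\pi)$, is therefore convex.

Subtracting two Bellman equations gives
\[
\|Q_i^\pi-Q_i^{\pi'}\|_\infty\le\gamma\|Q_i^\pi-Q_i^{\pi'}\|_\infty+\gamma H\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1.
\]
So $Q_i^\pi$ and $V_i^\pi$ are $\Ocal(1)$-Lipschitz in $\pi$, which we use without further comment. The constants in the lemma and propositions below do not depend on any step size.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:pg}}

The next two statements concern Eqs.~\eqref{eq:actor}--\eqref{eq:dual} with arbitrary estimates satisfying $\|\widehat Q_i^k\|\lesssim1$. They hold on every sample path under Assumptions~\ref{as:slater} and~\ref{as:W}.

\begin{lem}\label{lem:slow}
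For each $k$, the policies $\bar\pi^k$, $\bar\pi^{k+1}$ and $\pi_i^k,\pi_i^{k+1}$ $(i=1,\dots,N)$ are all within $\Ocal(\Delta)$ of one another.
\end{lem}

\begin{prop}\label{prop:actor}
Let $R=\frac{N}{K\alpha}+N\Delta+\sum_i\avg e_i^k$. For every $j$,
\[
\max\{\Gap_j,\Vio_j\}\lesssim R+\frac N{K\eta},\qquad\max\{\Gap_j,\Vio_j^+\}\lesssim R+\frac N\eta.
\]
\end{prop}

With exact gradients $e_i^k=0$, so $R=N\kappa K^{-1/2}$ and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:ac}}

We may assume $\beta\le1$, since otherwise $K<\beta_0^2$ and the trivial bound $\Ocal(N)$ suffices. Then Eq.~\eqref{eq:critic} keeps all entries of $\widehat Q_i^k$ in $[0,H]$, so Lemma~\ref{lem:slow} and Proposition~\ref{prop:actor} apply.

\begin{prop}\label{prop:critic}
Under Assumptions~\ref{as:slater}--\ref{as:erg}, for $\beta,\epsilon\in(0,1]$ and every $i$, the critic \eqref{eq:critic} satisfies
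\[
\avg\E e_i^k\lesssim\epsilon+\frac1{\sqrt{\epsilon\beta K}}+\sqrt{\frac\beta\epsilon}+\frac\Delta{\epsilon\beta}.
\]
\end{prop}

With the given step sizes, the first three terms are $\Ocal(K^{-1/6})$. Also $\Delta\le\frac\Delta{\epsilon\beta}$ and $\frac1{K\alpha}+\frac\Delta{\epsilon\beta}\lesssim\kappa K^{-1/6}$. Hence $\E R\lesssim N\kappa K^{-1/6}$, and the two bounds of Proposition~\ref{prop:actor} give (a) and (b).\qed

\subsection{Proof of Theorem~\ref{thm:lfa}}

\begin{prop}\label{prop:lfa}
Let Assumptions~\ref{as:erg} and~\ref{as:approx} hold and $\beta,\epsilon\in(0,1]$. Run Eq.~\eqref{eq:inner} under a fixed policy $\pi\ge\epsilon/|\Acal|$, from any $x_0$ and any $\omega_0$ in the ball. Then $\E\|\omega_T-\omega_i^\star(\pi)\|^2\lesssim e^{-\zeta\epsilon\beta T}+\beta/\epsilon$.
\end{prop}

Apply this to $\widehat\pi_i^k$, conditionally on the earlier iterations. The right side is $\Ocal(\delta^2)$. By Assumption~\ref{as:approx} and $\|\widehat\pi_i^k-\pi_i^k\|\lesssim\epsilon$, we get $\E e_i^k\lesssim\delta+\varepsilon_{\max}$. The projection ensures $\|\widehat Q_i^k\|\lesssim1$, so Proposition~\ref{prop:actor} applies, and $\E R+N/\eta\lesssim N\kappa\delta+N\varepsilon_{\max}$.\qed

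\subsection{Proof of Theorem~\ref{thm:false}}

Drop the agent index. Since $\widehat V^k\ge0$, we have $\lambda^k=0$ throughout. Put
\[
w_k=\tfrac12\big(\theta^k(1)-\theta^k(0)\big),\qquad v_k=\tanh w_k=V^{\pi^k}-1,\qquad c_k=1-\nu^k.
\]
Then $\Gap=-\avg v_k$ and $\Vio^+=\avg[v_k]_+$, so $\avg|v_k|=2\Vio^++\Gap$. Because $Q^\pi(1)-Q^\pi(0)=1$ and $\alpha=2\eta$, the updates read
\[
w_{k+1}=w_k+\eta c_k+\Ocal(\eta e^k),\qquad c_{k+1}=\Pi_{[-3,1]}\big(c_k-\eta v_k+\Ocal(\eta e^k)\big).
\]

The energy $h_k=\log\cosh w_k+c_k^2/2$ starts at $\frac12$. It is convex in $(w_k,c_k)$ with gradient $(v_k,c_k)$. So $h_{k+1}\ge h_k-\Ocal(\eta e^k)$ when the projection is inactive, while $h_{k+1}\ge\frac12$ when it is active. Thus $h_k\ge\frac12-\Ocal(\eta\sum_{t<K}e^t)$ for all $k\le K$. The error term vanishes for exact gradients. Otherwise its expectation is $\Ocal(\eta_0)$ by Proposition~\ref{prop:critic}, with an absolute constant for $\eta_0\le1$. For small $\eta_0$, Markov's inequality shows that with probability at least $\frac12$ we have $h_k\ge\frac14$ for all $k\le K$. As $\log\cosh w_k=-\frac12\log(1-v_k^2)$, this forces $|v_k|+c_k^2\ge\frac14$. Therefore
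\[
\E\avg(|v_k|+c_k^2)\ge\tfrac18.
\]

On the other hand, $v_{k+1}-v_k=\eta(1-v_k^2)c_k+\Ocal(\eta e^k+\eta^2)$ and $|c_{k+1}-c_k|\le\eta$, so
\[
v_{k+1}c_{k+1}-v_kc_k=\eta c_k^2+\Ocal\big(\eta(|v_k|+e^k+\eta)\big).
\]
Summing gives $\avg c_k^2\lesssim\avg(|v_k|+e^k)+\eta+\frac1{K\eta}$. Hence $1\lesssim\E[2\Vio^++\Gap]+o(1)$ as $K\to\infty$. Theorems~\ref{thm:pg} and~\ref{thm:ac}(a) give $\limsup\E\,\Gap\le0$, and the claim follows.\qed

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:actor}}

Fix $j$, write $\pi^k=\pi_j^k$, and drop $j$ from $\Gap,\Vio,\Vio^+$. Note that $|c_i^k|\le1+B$.

\smallskip
\noindent\textbf{Policy.}
For each state $s$, the function $f_s(\theta)=\sum_a\pi^\star(a\mid s)\log\pi_\theta(a\mid s)$ is concave and nonpositive, with $f_s(0)=-\log|\Acal|$. Its gradient in $\theta(s,\cdot)$ is $(\pi^\star-\pi_\theta)(\cdot\mid s)$. Since $W$ is doubly stochastic, $\bar\theta^{k+1}-\bar\theta^k=\frac\alpha N\sum_ic_i^k\widehat Q_i^k$. The tangent inequality at $\bar\theta^{k+1}$ gives
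\[
\sum_ic_i^k\langle\pi^\star-\bar\pi^{k+1},\widehat Q_i^k\rangle_s\le\frac N\alpha\big(f_s(\bar\theta^{k+1})-f_s(\bar\theta^k)\big).
\]
By Lemma~\ref{lem:slow}, replacing $\bar\pi^{k+1}$ by $\pi^k$ and $\widehat Q_i^k$ by $Q_i^{\pi^k}$ changes the $i$th term by $\Ocal(\Delta+e_i^k)$. Averaging over $k$ and $s\sim d^\star$ and using Eq.~\eqref{eq:pd}, we get $\avg\sum_ic_i^k(V_i^{\pi^\star}-V_i^{\pi^k})\lesssim R$. Since $\ell_i\le V_i^{\pi^\star}\le u_i$, it follows that
\begin{equation}\label{eq:primal}
\Gap+\avg\sum_i\Big(\lambda_i^k(\ell_i-V_i^{\pi^k})+\nu_i^k(V_i^{\pi^k}-u_i)\Big)\lesssim R.
\end{equation}

\noindent\textbf{Multipliers.}
For $k\ge1$ and any $b\in[0,B]$, the optimality condition of the projection in Eq.~\eqref{eq:dual} gives
\[
\eta(b-\lambda_i^k)(\ell_i-\widehat V_i^{k-1})\le(b-\lambda_i^k)(\lambda_i^k-\lambda_i^{k-1})\le\tfrac12(b-\lambda_i^{k-1})^2-\tfrac12(b-\lambda_i^k)^2.
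\]
Put $d_k=\ell_i-V_i^{\pi^k}$. By Lemma~\ref{lem:slow}, $|\widehat V_i^{k-1}-V_i^{\pi^k}|\lesssim\Delta+e_i^{k-1}$, so
\begin{equation}\label{eq:dualstep}
b\,d_k\le\lambda_i^kd_k+\frac{(b-\lambda_i^{k-1})^2-(b-\lambda_i^k)^2}{2\eta}+\Ocal(\Delta+e_i^{k-1}).
\end{equation}
For $k=0$ we use $b\,d_0\le\lambda_i^0d_0+BH$. This contributes $\Ocal(1/K)$ to an average, which is harmless because $\frac1K\le\frac1{K\alpha}+\alpha$ and $\alpha\lesssim\Delta$.

We average Eq.~\eqref{eq:dualstep} in two ways. With the fixed choice $b=B\,\mathbf 1\{\avg d_k>0\}$, the left side averages to $B[\avg d_k]_+$, and the fractions telescope and contribute at most $B^2/(2K\eta)$. With the varying choice $b=B\,\mathbf 1\{d_k>0\}$, the left side averages to $B\avg[d_k]_+$, and each fraction is at most $B^2/(2\eta)$. The same holds for $\nu_i^k$ with $d_k=V_i^{\pi^k}-u_i$. Summing over $i$ and using Eq.~\eqref{eq:primal},
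\begin{equation}\label{eq:penalty}
\Gap+B\,\Vio\lesssim R+\frac N{K\eta},\qquad\Gap+B\,\Vio^+\lesssim R+\frac N\eta.
\end{equation}

\noindent\textbf{Separating gap and violation.}
The vector $(\avg V_i^{\pi^k})_i$ misses each constraint by at most $\Vio$, and $(V_i^{\pi^\dagger})_i$ satisfies each with margin $\xi$. Their convex combination with weights proportional to $\xi$ and $\Vio$, respectively, is thus the value vector of a feasible policy. By the optimality of $\pi^\star$,
\[
\xi\,(V_0^{\pi^\star}-\Gap)+\Vio\cdot V_0^{\pi^\dagger}\le(\xi+\Vio)V_0^{\pi^\star}.
\]
With Eq.~\eqref{eq:cap}, this gives $\Gap\ge-(B-1)\Vio\ge-(B-1)\Vio^+$. So $\max\{\Gap,v\}\le\Gap+Bv$ for both $v=\Vio$ and $v=\Vio^+$, and Eq.~\eqref{eq:penalty} finishes the proof.\qed

\begin{remark}\label{rem:thresholds}
Assumption~\ref{as:slater} implies $\ell_i\le H$ and $u_i\ge0$, so the restriction $\ell_i,u_i\in[0,H]$ is used only in Eq.~\eqref{eq:cap}. For arbitrary real thresholds, the cap $B=1+H/\xi$ restores that inequality and all the bounds. One may also keep $B=H/\xi$. Let $\chi=B-(V_0^{\pi^\star}-V_0^{\pi^\dagger})/\xi\ge0$. If $\chi>0$, the last step loses a factor $\max\{1,1/\chi\}$. If $\chi=0$, then $V_0^{\pi^\star}=H$, so $\Gap\ge0$ and nothing is lost.
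\end{remark}

\subsection{Proof of Proposition~\ref{prop:critic}}

Drop the index $i$, and let the algorithm continue past iteration $K$. Let $\Fcal_k$ be generated by all agents' samples with index at most $k$; every iterate with index $k$ is $\Fcal_k$-measurable. Define the error and its value at the current pair by
\[
z_k=\widehat Q^k-Q^{\widehat\pi^k},\qquad y_k=z_k(x^k),
\]
and let $Z=\avg\E\|z_k\|$. All entries of $z_k$ lie in $[-H,H]$. We may assume $\Delta\le\beta$, since otherwise the claimed bound exceeds $1$ while $e^k\lesssim1$. By Lemma~\ref{lem:slow}, $\widehat\pi^k$ and $Q^{\widehat\pi^k}$ move by $\Ocal(\Delta)$ per step. Hence $\|z_{k+1}-z_k\|\lesssim\beta$.

\smallskip
\noindent\textbf{Error along the trajectory.}
Let $m_k=r(x^k)+\gamma Q^{\widehat\pi^k}(x^{k+1})-Q^{\widehat\pi^k}(x^k)$. The Bellman equation says exactly that $\E[m_k\mid\Fcal_k]=0$. With $\mathbf 1_x$ the unit vector at $x$, Eq.~\eqref{eq:critic} gives
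\[
z_{k+1}-z_k=\beta\big(m_k+\gamma z_k(x^{k+1})-y_k\big)\mathbf 1_{x^k}+\Ocal(\Delta).
\]
Expand $\|z_{k+1}\|^2$, and use $z_k(x^{k+1})=y_{k+1}+\Ocal(\beta)$ and then $2y_ky_{k+1}\le y_k^2+y_{k+1}^2$:
\begin{align*}
\|z_{k+1}\|^2-\|z_k\|^2&=2\beta y_k(m_k+\gamma y_{k+1}-y_k)+\Ocal(\beta^2+\Delta\|z_k\|)\\
&\le2\beta y_km_k+\gamma\beta(y_{k+1}^2-y_k^2)-2(1-\gamma)\beta y_k^2+\Ocal(\beta^2+\Delta\|z_k\|).
\end{align*}
The first term has mean zero. The second term telescopes, as does the left side. Therefore
\begin{equation}\label{eq:onpath}
\avg\E y_k^2\lesssim\frac1{\beta K}+\beta+\frac\Delta\beta Z.
\end{equation}

\noindent\textbf{Error at all pairs.}
Fix the least $n\ge1$ with $C_0q^{n-1}\le\underline\mu/2$, which is a constant, and condition on $\Fcal_k$. If the next $n$ actions were all drawn from $\widehat\pi^k$, then by Assumption~\ref{as:erg}, $x^{k+n}$ would equal any given pair with probability at least $\underline\mu\epsilon/(2|\Acal|)$. The policies actually used are within $\Ocal(n\Delta)$ of $\widehat\pi^k$ on every path. Coupled step by step, the two trajectories separate with probability $\Ocal(n^2\Delta)$. Thus
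\[
\mathbb P(x^{k+n}=x\mid\Fcal_k)\ge\frac{\underline\mu\,\epsilon}{2|\Acal|}-\Ocal(\Delta)\qquad\text{for every }x.
\]
Multiply by $z_k(x)^2$ and sum over $x$. Since $z_k(x^{k+n})=y_{k+n}+\Ocal(\beta)$ and $\|z_k\|\lesssim1$,
\[
\epsilon\|z_k\|^2\lesssim\E[y_{k+n}^2\mid\Fcal_k]+\beta^2+\Delta\|z_k\|.
\]
Take expectations and average over $k$. Shifting the index by $n$ costs at most $nH^2/K$, so Jensen's inequality and Eq.~\eqref{eq:onpath} give
\[
\epsilon Z^2\lesssim\frac1{\beta K}+\beta+\frac\Delta\beta Z,\qquad\text{hence}\qquad Z\lesssim\frac1{\sqrt{\epsilon\beta K}}+\sqrt{\frac\beta\epsilon}+\frac\Delta{\epsilon\beta}.
\]
Finally, $e^k\le\|z_k\|+\Ocal(\epsilon)$ because $\|\widehat\pi^k-\pi^k\|\lesssim\epsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:lfa}}

This proposition is needed only for Theorem~\ref{thm:lfa}. The policy is fixed, and we use the classical Poisson-equation correction \citep{BMP}. Write $\omega^\star=\omega_i^\star(\pi)$ and $F(\omega,x,x')=(\omega-\omega^\star)^\top g_i(\omega,x,x')$. Let $\bar F(\omega)$ be the mean of $F$ over a stationary transition. In such a transition $x$ and $x'$ have the same law, whose entries are at least $\underline\mu\epsilon/|\Acal|$. With $z=\Phi(\omega-\omega^\star)$, it follows that
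\begin{equation}\label{eq:negdef}
\bar F(\omega)=\E[\gamma z(x)z(x')-z(x)^2]\le-(1-\gamma)\E z(x)^2\le-\zeta\epsilon\|\omega-\omega^\star\|^2.
\end{equation}
On the ball, $F$ is bounded and Lipschitz in $\omega$ with constants $\Ocal(1)$. The same is true of
\[
U(\omega,x)=\sum_{t\ge0}\big(\E[F(\omega,x_t,x_{t+1})\mid x_0=x]-\bar F(\omega)\big),
\]
since by Assumption~\ref{as:erg} the $t$th term has size and Lipschitz constant $\Ocal(q^t)$. By construction,
\[
\E[F(\omega,x_t,x_{t+1})+U(\omega,x_{t+1})\mid x_t]=\bar F(\omega)+U(\omega,x_t)\qquad\text{for each fixed }\omega.
\]
Let $L_t=\E[\|\omega_t-\omega^\star\|^2+2\beta U(\omega_t,x_t)]$, so that $L_t=\E\|\omega_t-\omega^\star\|^2+\Ocal(\beta)$. The projection does not increase the distance to $\omega^\star$, and $\|\omega_{t+1}-\omega_t\|\lesssim\beta$. Hence
\begin{align*}
L_{t+1}&\le\E\big[\|\omega_t-\omega^\star\|^2+2\beta F(\omega_t,x_t,x_{t+1})+2\beta U(\omega_t,x_{t+1})\big]+\Ocal(\beta^2)\\
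&=L_t+2\beta\,\E\bar F(\omega_t)+\Ocal(\beta^2)\le(1-\zeta\epsilon\beta)L_t+\Ocal(\beta^2).
\end{align*}
Iterating this inequality proves the claim.\qed

\section{Proof of the Technical Lemma}

\subsection{Proof of Lemma~\ref{lem:slow}}

Unrolling Eq.~\eqref{eq:actor} gives
\[
\theta_i^k-\bar\theta^k=\alpha\sum_{t=0}^{k-1}\sum_j\Big((W^t)_{ij}-\frac1N\Big)c_j^{k-1-t}\widehat Q_j^{k-1-t}.
\]
The matrix $W^t-\frac1N\mathbf 1\mathbf 1^\top$ has operator norm at most $\sigma^t$, so each of its rows has $\ell_1$ norm at most $\min\{2,\sqrt N\sigma^t\}$. Split the sum at $t_0=\lceil\log N/(1-\sigma)\rceil$, where $\sqrt N\sigma^{t_0}\le1$. This gives
\[
\|\theta_i^k-\bar\theta^k\|\lesssim\alpha\Big(2t_0+\frac1{1-\sigma}\Big)\lesssim\Delta.
\]
Also $\|\bar\theta^{k+1}-\bar\theta^k\|\lesssim\alpha\lesssim\Delta$. The lemma follows because $\theta\mapsto\pi_\theta$ is $1$-Lipschitz.\qed

\end{document}
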